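\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\Blag}{Blagoveshchenski\u\i}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ZD}{\,\mathrm{d}}
\newcommand{\zdia}{~~\rule{1mm}{2mm}\par\medskip}
\newcommand{\zProof}{\noindent{\bf\underbar{Proof}.}\ }
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\title{Identification of a viscoelastic string with unknown memory: hidden critical points and a damping threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf\underline{Abstract}:} We ask whether the boundary response of a finite viscoelastic string, observed for all positive times, determines its coefficient $q(x)$ when the relaxation kernel is unknown too. Kernels are of class $C^3$, normalized, and of subexponential growth. If the memory is weak enough, in dependence on $q$ and on the length, then the string is identified up to a trivial shift. Stronger memory can hide finitely many critical points of the Weyl function from the observer. We describe this effect in a class of kernels which contains all the nonnegative, nonincreasing, convex ones. In this class, and outside a borderline case, the strings with the same response form locally a manifold whose dimension is twice the number of hidden points. In the same class, a homogeneous string of length $L$ with the Maxwell kernel $e^{-at}$ is identified if $aL<a_1=2.979\ldots$, and it is not if $aL>a_1$.

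\section{Introduction}

We consider a string with persistent memory, initially at rest and driven from its left end:
\begin{equation}\label{eq:model}
\begin{array}{l}
\displaystyle w_t(x,t)=\int_0^tN(t-s)\left[w_{xx}(x,s)+q(x)w(x,s)\right]\ZD s\,,\quad x\in(0,L)\,,\\[3mm]
w(x,0)=0\,,\qquad w(0,t)=f(t)\,,\qquad w(L,t)=0\,.
\end{array}
\end{equation}
The solution is denoted $w^f$, and the datum is the \emph{response operator} $Rf=w^f_x(0,\cdot)$. Pandolfi~\cite{P} reconstructs $q$ from $R$ when the relaxation kernel $N$ is known. His tool is a \Blag\ equation, which contains $N$ and whose solution is
\[
H^{f,g}(s,t)=\int_0^Lw^f(x,t)w^g(x,s)\ZD x\,.
\]
We ask what is left of this function, and of the identification, when $N$ is not known.

Let a hat denote the Laplace transform, let $Z(\lambda)=\lambda/\hat N(\lambda)$, and let $M$ be the Weyl function of $q$. We shall see that
\begin{equation}\label{eq:transfer}
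\widehat{Rf}=-M(Z)\hat f\,,\qquad
\left(\int_0^tH^{f,g}(s,t-s)\ZD s\right)^{\!\wedge}=M'(Z)\hat f\hat g\,.
\end{equation}
Wherever $Z'\neq0$, the zeros of $M'(Z)$ are the critical points of the known function $M(Z)$. So these zeros, and the corresponding critical values of $M$, can be found without knowing $N$. But a critical point of $M$ is seen in this way only if it belongs to the image under $Z$ of the right half plane. The other ones are \emph{hidden} by the damping, and they are responsible for the loss of uniqueness.

Our results are as follows. We call a kernel \emph{admissible} when $Z$ is univalent in the right half plane and $Z(0^+)=0$. Every nonnegative, nonincreasing, convex kernel is admissible.
\begin{itemize}
\item If the memory is weak, in dependence on $L$ and $q$, then $R$ determines $L$, and it determines $(q,Z)$ up to a common additive constant. No sign, monotonicity or analyticity is required of the kernels, and the competing kernel need not be weak (Theorem~\ref{T:weak}).
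\item For admissible kernels the number $\nu$ of hidden points is finite and it is read from $R$. If no critical point lies on the border of the visible region, the admissible strings with response $R$ form, locally, a manifold of dimension $2\nu$ (Theorem~\ref{T:manifold}).
\item For every $q$ and suitable strong memory, uniqueness fails even among kernels which are monotone to any prescribed finite order (Theorem~\ref{T:monotone}).
\item For $q=0$ and $N(t)=e^{-at}$, uniqueness among admissible strings holds when $aL<a_1=2.979\ldots$ and fails when $aL>a_1$ (Theorem~\ref{T:Maxwell}).
\end{itemize}

\begin{Remark}{\rm The scope of these results is limited as follows.
\begin{itemize}
\item The observation lasts for all $t>0$ and the kernels grow subexponentially. Neither assumption can be removed from Theorem~\ref{T:weak}; see Remark~\ref{R:finite}.
\item The measured quantity is the strain $w_x(0,t)$. When $N$ is unknown the traction is a different datum, which we do not study.
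\item For a general admissible string with $\nu=0$ we prove only that it is isolated among the admissible strings with the same response. Global uniqueness is proved in the two cases listed above. The value $aL=a_1$ is not treated.\zdia
\end{itemize}}
\end{Remark}

We comment on earlier work. Besides~\cite{P}, the closest paper is~\cite{AIW}, where $q=0$ and $N$ is recovered from $R$ through the first formula in~(\ref{eq:transfer}); see also~\cite{P15}. For fractional diffusion, where the memory is described by one number, this number and a coefficient are identified together in~\cite{CNYY}. In dimension at least two and under geometric conditions, exterior measurements determine the speed and the Taylor coefficients at $t=0$ of a space dependent kernel~\cite{CHS}.

Several ideas are borrowed. Critical values were used as spectral coordinates, for the Hill discriminant, by Marchenko and Ostrovskii~\cite{MO}. The deformation in Sect.~\ref{S:same} is a Schiffer variation (see~\cite{FR}), and it is in the spirit of the nonisospectral flows in~\cite{GS}. The description of a branched covering by sheets and cuts is classical. To our knowledge, the role of the critical points of $M$ in problems with memory, the dimension count and the threshold are new.

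Sect.~\ref{S:prel} collects preliminary results, whose proofs are in the Appendix. The strings with a given response are constructed in Sect.~\ref{S:same}, and the uniqueness theorems are in Sect.~\ref{S:ident}.

\subsection{Assumptions and notation}

A \emph{string} is a triple $(L,q,N)$ such that:
\begin{itemize}
\item $L>0$ and $q\in C[0,L]$ is real;
\item $N\in C^3[0,\infty)$ is real, $N(0)=1$, and $e^{-\sigma t}N''(t)\in L^1(0,\infty)$ for every $\sigma>0$.
\end{itemize}
Two strings are \emph{equivalent} when their responses coincide on $(0,\infty)$ for every $f\in\mathcal D(0,\infty)$. The objects which refer to the second string carry a tilde.

\paragraph{Notations}
\begin{itemize}
\item $\HH=\{\im z>0\}$, $\Pi=\{\re\lambda>0\}$, and $U_A=\{k^2:\re k>A\}$ for $A>0$.
\item $Z=\lambda/\hat N$ is meromorphic in $\Pi$. The kernel, and the string, are \emph{admissible} if $Z$ is holomorphic and injective in $\Pi$ and $Z(\lambda)\to0$ as $\lambda\to0^+$ along the real axis. In this case we put $\Omega=Z(\Pi)$. By symmetry, $Z$ maps $(0,\infty)$ onto itself and the first quadrant onto $\Omega\cap\HH$.
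\item $S(x,y,z)$ solves $S_{xx}+q(x)S=zS$ with $S=0$ and $S_x=1$ at $x=y$. The function $\psi(x,z)=S(L,x,z)$ solves the same equation with $\psi(L,z)=0$ and $\psi_x(L,z)=-1$. We put
\[
M(z)=-\frac{\psi_x(0,z)}{\psi(0,z)}\,,\qquad G(z)=\int_0^L\psi(x,z)^2\ZD x\,.
\]
\end{itemize}
Admissibility is compatible with thermodynamics. Indeed, it makes $1/Z$ a Stieltjes function of $\lambda^2$, so that $N$ is the cosine transform of a positive measure, i.e.\ a kernel of positive type.

\section{\label{S:prel}Preliminaries}

We use the following standard facts (see~\cite[Ch.~1]{PT} for the estimates). The function $M$ is meromorphic and real on the real axis, its poles are real and simple, and $M^{-1}(\HH)=\HH$. By Green's formula,
\begin{equation}\label{eq:Green}
M'(z)=\frac{G(z)}{\psi(0,z)^2}\,,\qquad
\delta M(z)=-\frac{1}{\psi(0,z)^2}\int_0^L\delta q(x)\,\psi(x,z)^2\ZD x\,,
\end{equation}
where $\delta M$ is the derivative of $M$ in the direction $\delta q$. For $\re k\geq0$ and $|k|\geq1$, uniformly for bounded $q$,
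\begin{equation}\label{eq:asym}
\begin{array}{rcl}
k\psi(x,k^2)&=&\sinh k(L-x)+O\left(e^{(L-x)\re k}/|k|\right),\\[1mm]
-\psi_x(x,k^2)&=&\cosh k(L-x)+O\left(e^{(L-x)\re k}/|k|\right).
\end{array}
\end{equation}
We use also the Borg--Marchenko theorem (see~\cite{B}): \emph{two coefficients on $[0,L]$ with the same Weyl function coincide.}

Since $G>0$ on the real axis, the critical points of $M$ are the zeros of $G$ and they come in nonreal conjugate pairs. Unless the conjugates are mentioned, ``critical point'' means a critical point in $\HH$.

\begin{Lemma}\label{L:kernel}
Let $\kappa(\lambda)=\lambda(\lambda\hat N(\lambda))^{-1/2}$ for large $|\lambda|$, so that $\kappa^2=Z$.
\begin{enumerate}
\item We have $\kappa(\lambda)=\lambda-N'(0)/2+o(1)$ as $\lambda\to\infty$ in any half plane $\re\lambda\geq\sigma>0$. For large $\sigma$, $\kappa$ is injective on $\re\lambda>\sigma$ and its image contains a right half plane. This defines a branch $Z^{-1}$ on $U_A$ for large $A$.
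\item If $|N'(0)|+\int_0^\infty|N''|\leq\epsilon$, this branch extends to a holomorphic map $U_{4\epsilon}\to\Pi$.
\item If $N\geq0$, $N'\leq0$ and $N''\geq0$, then $N$ is admissible.
\end{enumerate}
\end{Lemma}

For $f\in\mathcal D(0,\infty)$ and large $\re\lambda$ put $\hat w^f=\hat f\,\psi(x,Z)/\psi(0,Z)$. By~(\ref{eq:asym}) and Lemma~\ref{L:kernel}, this function and its first two $x$-derivatives decay faster than any power of $\lambda$. Its inverse transform is then a classical solution of~(\ref{eq:model}). The solution is unique, since each eigenfunction coefficient of the difference of two solutions solves a homogeneous scalar Volterra equation. This proves~(\ref{eq:transfer}). Hence \emph{two strings are equivalent if and only if $M(Z)=\tilde M(\tilde Z)$ for large $\re\lambda$.} In particular, the \emph{shift} $\tilde q=q+\alpha$, $\tilde Z=Z+\alpha$, with $\alpha$ real, does not change the response.

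\begin{Lemma}\label{L:Weyl}
The following properties hold.
\begin{enumerate}
\item The critical points, repeated according to their multiplicity as zeros of $G$, can be numbered $c_n=k_n^2$, $n\geq1$, so that
\begin{equation}\label{eq:kn}
2Lk_n=\log(4\pi n)+\left(2n+\tfrac12\right)\pi i+o(1)\,.
\end{equation}
If $q=0$ then $2Lk_n=\zeta_n=\xi_n+i\eta_n$, the unique root of $\sinh\zeta=\zeta$ with $\xi_n>0$ and $2n\pi<\eta_n<2n\pi+\pi/2$. The sequence $\xi_n$ is increasing.
\item Let $v_n=M(c_n)$. Locally uniformly in $u\in\CC$,
\[
B_n(u):=M\left((k_n+u)^2\right)-v_n\longrightarrow B(u):=u+\frac{e^{-2Lu}-1}{2L}\,.
\]
In particular $v_{n+1}-v_n\to i\pi/L$.
\item Every connected set on which $M$ is bounded is bounded.
\end{enumerate}
\end{Lemma}

Let $N$ be admissible. A critical point is \emph{hidden} if it does not belong to $\Omega$. The \emph{index} $\nu$ is the number of hidden points, counted with multiplicity. It is finite because $\Omega\supseteq U_A$ for large $A$ and $\re k_n\to\infty$.

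The zeros of $(M\circ Z)'$ in the first quadrant are the points $Z^{-1}(c_n)$ with $c_n\in\Omega$. Let us list them as $\lambda_1,\lambda_2,\dots$, with multiplicity and by increasing imaginary part. Lemmas~\ref{L:kernel} and~\ref{L:Weyl} give
\begin{equation}\label{eq:index}
2L\im\lambda_j=\left(2j+2\nu+\tfrac12\right)\pi+o(1)\,.
\end{equation}
So \emph{equivalent admissible strings have the same index.}

\begin{Lemma}\label{L:phi}
Let two strings be equivalent. Then $\tilde L=L$. The function $\phi=\tilde Z\circ Z^{-1}$, defined on $U_A$ for large $A$, extends holomorphically to the exterior of a disc, and
\[
M=\tilde M\circ\phi\,,\qquad\phi(z)=z+\alpha+O(1/z)\,,\qquad\phi(c_n)=\tilde c_n\ \mbox{ for large $n$}\,,
\]
with $\alpha$ real.
\end{Lemma}

\section{\label{S:same}Strings with the same response}

We first deform $q$ so that $M$ undergoes only a change of its variable. Then we absorb this change in the kernel. The starting point is an identity for squares of solutions. Let
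\[
K(x,\mu)=2\int_0^x\frac{\partial}{\partial x}\left[S(x,y,\mu)^2\right]\ZD y\,.
\]
We claim that
\begin{equation}\label{eq:squares}
\int_0^LK(x,\mu)\psi(x,z)^2\ZD x=\frac{G(z)-G(\mu)}{z-\mu}\,.
\end{equation}
Fix $y$ and put $u=S(\cdot,y,\mu)$, $\psi=\psi(\cdot,z)$ and $W=u\psi'-u'\psi$. Then $W'=(z-\mu)u\psi$, so that
\[
(W^2)'=(z-\mu)\left[u^2(\psi^2)'-(u^2)'\psi^2\right].
\]
We have $W(y)=-\psi(y,z)$ and $W(L)=-\psi(y,\mu)$, and $u\psi$ vanishes at $y$ and at $L$. An integration by parts gives
\[
\psi(y,z)^2-\psi(y,\mu)^2=2(z-\mu)\int_y^L(u^2)'\psi^2\ZD x\,.
\]
Integration in $y$ proves~(\ref{eq:squares}).

Now let $\mathcal C$ be a finite set of critical points, of total multiplicity $p$. Let $P$ be the monic real polynomial of degree $2p$ whose zeros are these points and their conjugates, with their multiplicities. Let $\mathcal P$ be the space of real polynomials of degree less than $2p$. We denote by $E_\rho$ the set of points whose distance from the zeros of $P$ exceeds $\rho$.

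\begin{Lemma}\label{L:flow}
There is a $C^1$ map $r\mapsto q_r\in C[0,L]$, defined near $0\in\mathcal P$, with the following properties.
\begin{enumerate}
\item $q_r=q+X(q,r)+O(|r|^2)$, where $X(q,r)$ is linear in $r$ and is a constant function only if $r=0$.
\item For every $\rho>0$ and all sufficiently small $r$ there is an injective holomorphic function $\phi_r$ on $E_\rho$, real on the real axis and of class $C^1$ in $r$, such that the Weyl function $M_r$ of $q_r$ satisfies
\[
M_r\circ\phi_r=M\,,\qquad\phi_r(z)=z+\frac{r(z)}{P(z)}+O\left(\frac{|r|^2}{1+|z|}\right).
\]
\end{enumerate}
\end{Lemma}

\zProof Surround the zeros of $P$ by small disjoint circles, which enclose no other zero of $G$. Their union $\Gamma$ is oriented counterclockwise. Let $Q\in C[0,L]$ be real and close to $q$, and let the index $Q$ mark the objects built from $Q$. The function $G_Q$ has $2p$ zeros inside $\Gamma$. Let $P_Q$ be the monic polynomial with these zeros. It depends smoothly on $Q$, since the power sums of the zeros are contour integrals of $\mu^jG_Q'/G_Q$. We define
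\[
V=\frac{r}{P_Q}\,,\qquad X(Q,r)(x)=\frac1{2\pi i}\oint_\Gamma V(\mu)K_Q(x,\mu)\ZD\mu\,.
\]
This is a smooth map into the real space $C[0,L]$, linear in $r$. The product $VG_Q$ is holomorphic inside $\Gamma$, while $V$ is holomorphic outside and vanishes at infinity. So~(\ref{eq:squares}) and Cauchy's formula give
\begin{equation}\label{eq:X}
\int_0^LX(Q,r)(x)\,\psi_Q(x,z)^2\ZD x=V(z)G_Q(z)\,,
\end{equation}
first outside $\Gamma$ and then for all $z$. If $X(q,r)$ is constant then $V$ is constant, and so $r=0$.

For small $r$ we solve, on $0\leq s\leq1$, the ordinary differential equations
\[
\dot Q=X(Q,r)\,,\quad Q(0)=q\,;\qquad\dot\Phi=\frac{r(\Phi)}{P_{Q(s)}(\Phi)}\,,\quad\Phi(0)=z\in E_\rho\,.
\]
The second vector field is $O(|r|/(1+|z|))$ on $E_{\rho/2}$. Its flow is holomorphic and injective, and it commutes with conjugation. By~(\ref{eq:Green}) and~(\ref{eq:X}) we have $\partial_sM_{Q(s)}=-VM'_{Q(s)}$. Hence $M_{Q(s)}(\Phi(s))$ does not depend on $s$. We take $q_r=Q(1)$ and $\phi_r=\Phi(1)$. The expansions hold because both fields are linear in $r$.\zdia

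Suppose now that $N$ is admissible and that \emph{$\mathcal C$ does not meet $\overline\Omega$.} We choose $\rho$ so that $\overline\Omega\subset E_{3\rho}$, and we recall that $0\in\overline\Omega$. We put
\begin{equation}\label{eq:family}
\tilde q=q_r-\phi_r(0)\,,\qquad\tilde Z=\phi_r(Z)-\phi_r(0)\,.
\end{equation}
Then $\tilde M(\tilde Z)=M(Z)$, the function $\tilde Z$ is injective in $\Pi$, and $\tilde Z(0^+)=0$. We check that $\lambda/\tilde Z$ is the transform of a kernel. The function
\[
\theta(z)=\frac1{\phi_r(z)-\phi_r(0)}-\frac1z
\]
is holomorphic in $E_{2\rho}\setminus\{0\}$, where $|\theta(z)|\leq C|r|/|z|$. At infinity $\theta(z)=\theta_2z^{-2}+O(|r||z|^{-3})$, with $\theta_2=O(|r|)$. Therefore, in every half plane $\re\lambda\geq\sigma>0$,
\begin{equation}\label{eq:newkernel}
\frac{\lambda}{\tilde Z}=\hat N+\lambda\theta(Z)=\hat N+\theta_2\frac{\hat N^2}{\lambda}+O\left(|r||\lambda|^{-5}\right).
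\end{equation}
The second term is the transform of $\theta_2\,(1*N*N)$. The remainder is the transform of a $C^3$ function which vanishes at $0$ and whose first three derivatives are $O(e^{\sigma t})$ for every $\sigma>0$. So $\lambda/\tilde Z$ is the transform of an admissible kernel $\tilde N$.

By item~1 of Lemma~\ref{L:flow}, the map $r\mapsto\tilde q$ is an embedding near $r=0$. Thus \emph{(\ref{eq:family}) is a $2p$-parameter family of distinct admissible strings, all equivalent to $(L,q,N)$.} When $\mathcal C$ consists of all the hidden points, there are no others nearby.

\begin{Theorem}\label{T:manifold}
Let $(L,q,N)$ be admissible, with index $\nu$, and assume that no critical point lies on $\partial\Omega$. Then the coefficients $\tilde q$ of the admissible strings equivalent to $(L,q,N)$ form, near $q$, a $C^1$ submanifold of $C[0,L]$ of dimension $2\nu$. Each of these coefficients corresponds to exactly one kernel.
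\end{Theorem}

\zProof The last statement holds because $\tilde M$ is injective on a half line $(z_0,+\infty)$. Let $\mathcal C$ be the set of hidden points. We take $\rho$ so small that, in addition, the closed discs of radius $3\rho$ about the zeros of $P$ are disjoint. Consider a sequence of admissible strings equivalent to $(L,q,N)$, with $\tilde q\to q$. We must prove that eventually they have the form~(\ref{eq:family}), with $r\to0$. The function $\phi=\tilde Z\circ Z^{-1}$ is holomorphic in $\Omega$.

\emph{Step 1: $\phi$ extends to $E_\rho$, and $\phi(z)-z\to0$ uniformly there.} Choose $A$ with $U_A\subset\Omega$, and let $T=\{k^2:|\re k|<A+2\}$. The set $\overline T$ contains finitely many critical points, and we may assume that none is on $\partial T$. Let $T'$ be obtained from $T$ by removing the closed discs of radius $\rho$ about the zeros of $P$, and small disjoint closed discs contained in $\Omega\cap T$ about the other zeros of $G$ in $T$.

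We solve $\tilde M(\phi_*(z))=M(z)$ on $T'$. For $z=k^2$ outside a disc which does not depend on $\tilde q$, the solution is $\phi_*=(k+u(k))^2$, where $u$ is the function constructed in the proof of Lemma~\ref{L:phi}. On a compact part of $\overline{T'}$, the map $M$ is locally injective into the Riemann sphere and $\tilde M\to M$ nearby. So there is a unique solution close to $z$, and it tends to $z$ uniformly. By uniqueness these solutions agree, and they define a holomorphic function $\phi_*$ on $T'$.

The set $\Omega\cap T$ is connected, since each of its points is joined within it to the connected band $U_A\cap T$. So $\Omega\cap T'$ is connected too. We have $\phi=\phi_*$ in the far part of the band, by Lemma~\ref{L:phi}, hence on $\Omega\cap T'$. Thus $\phi$ extends to $\Omega\cup T'=E_\rho$. The function $\phi(z)-z$ is bounded and it tends to $0$ on $\partial E_\rho$. The maximum principle completes the step.

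If $\nu=0$ then $\phi$ is entire and $\phi(0)=0$, so that $\phi(z)=z$ and $\tilde q=q$. From now on $\nu>0$.

\emph{Step 2: the choice of $r$.} Consider the map which sends $r$ to the coefficients of $z^{-1},\dots,z^{-2\nu}$ in the expansion of $\phi_r$ at infinity. It is a local diffeomorphism at $0$, since $r/P=O(z^{-2\nu-1})$ only if $r=0$. So we can choose $r\to0$ in such a way that $\phi_r$ and $\phi$ share these coefficients. With $\alpha$ as in Lemma~\ref{L:phi}, we have $\alpha\to0$, and
\[
h(z)=\phi\left(\phi_r^{-1}(z)\right)-\alpha-z
\]
is holomorphic on $\overline{E_{2\rho}}$, is $O(z^{-2\nu-1})$ at infinity, and tends to $0$ uniformly. Moreover $M_r(z)=M_Q(z+h(z))$, where $Q=\tilde q-\alpha$.

\emph{Step 3: $h=0$.} On the closed discs of radius $2\rho$ we write $M_Q'=P_Qe$, with $e$ and $1/e$ holomorphic and uniformly bounded. Taylor's formula gives
\[
P_Qh=\frac{M_r-M_Q}{e}+O(|h|^2)\qquad\mbox{on $\partial E_{2\rho}$}\,.
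\]
The left side is holomorphic in $E_{2\rho}$ and vanishes at infinity. The first term on the right is holomorphic in the discs. We apply the exterior Cauchy projection, which is bounded in $L^2(\partial E_{2\rho})$, and we get $\|h\|_2\leq C\|h\|_\infty\|h\|_2$. So eventually $h=0$.

It follows that $Q=q_r$ and $\phi=\phi_r+\alpha$. Finally $\phi(0)=0$, by admissibility, gives $\alpha=-\phi_r(0)$.\zdia

The new kernels need not be pathological.

\begin{Theorem}\label{T:monotone}
Let $L$, $q$ and the positive integers $p$, $m$ be given. For every sufficiently large $b$, the string with the completely monotone kernel
\[
N(t)=\frac1\pi\int_0^b\frac{e^{-st}}{\sqrt{s(b-s)}}\ZD s
\]
belongs to a $2p$-parameter family of equivalent strings with distinct coefficients, whose kernels satisfy $(-1)^j\tilde N^{(j)}(t)>0$ for $t\geq0$ and $0\leq j\leq m$.
\end{Theorem}

\zProof The kernel is admissible by Lemma~\ref{L:kernel}. We have $\hat N=(\lambda(\lambda+b))^{-1/2}$ and $Z=\lambda^{3/2}(\lambda+b)^{1/2}$. For $\re\lambda\geq0$,
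\[
|Z|\geq|\lambda|^2\,,\qquad|\arg Z|\leq\tfrac34\pi+\tfrac12\arctan(|\lambda|/b)\,.
\]
So a given point with argument in $(3\pi/4,\pi)$ lies outside $\overline\Omega$ for large $b$. By~(\ref{eq:kn}), $\arg c_n\to\pi$ and $c_n$ is simple for large $n$. Hence, for large $b$, we can use~(\ref{eq:family}) with a set $\mathcal C$ of $p$ simple points.

The function $Z$ is holomorphic off $[-b,0]$, it tends to $0$ at $0$, and it tends to infinity at infinity. So there is $\delta\in(0,b)$ such that $Z(\lambda)\in E_{2\rho}$ both for $\re\lambda\geq-\delta$, including the two sides of the cut, and for large $|\lambda|$. In this region the transform $\lambda\theta(Z)$ of $\tilde N-N$ is bounded by $C|r||\hat N|$. It is holomorphic and zero at infinity.

We can then take the inversion integral on a closed contour made of the two sides of $[-\delta,0]$ and of a bounded part contained in $\re\lambda\leq-\delta$. This gives
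\[
\left|\tilde N^{(j)}(t)-N^{(j)}(t)\right|\leq C_j|r|\left(\int_0^\delta\frac{s^je^{-st}}{\sqrt{s(b-s)}}\ZD s+e^{-\delta t}\right)\leq C_j'|r|\left|N^{(j)}(t)\right|.
\]
It is sufficient to take $r$ small.\zdia

\begin{Remark}\label{R:finite}{\rm
Let the string and the nonempty set $\mathcal C$ be arbitrary. Formulas~(\ref{eq:family}) and~(\ref{eq:newkernel}) still make sense for large $\re\lambda$. They give a coefficient with $\tilde q-q$ nonconstant and a kernel $\tilde N$, which may now grow exponentially, with the same response for all $t$.

Let $\chi$ be a smooth compactly supported function equal to $1$ on $[0,t_0]$. By causality, $\tilde q$ and the kernel $N+\chi(\tilde N-N)$ give the original response on $[0,t_0]$. Moreover $\chi(\tilde N-N)\to0$ in $C^3$ as $r\to0$. So \emph{under our standing assumptions no string is identified in finite time.}\zdia}
\end{Remark}

\section{\label{S:ident}Identification of $q(x)$ and $N(t)$}

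We need a criterion which forces $\phi$ to extend to the whole of $\HH$. Let $\mathcal V=\{v_n\}$ be the set of critical values. It is discrete, since $\im v_n\to\infty$. By item~3 of Lemma~\ref{L:Weyl}, $M$ is proper on each component of the preimage of a disc whose closure is in $\HH$. Hence $M$ is a covering of $\HH\setminus\mathcal V$, with finite branching over $\mathcal V$.

A \emph{system of cuts} is a family of pairwise disjoint closed half lines $\ell_v$, issued from the points $v\in\mathcal V$. Finitely many of them point downwards, with any slope, and the others are horizontal and point to the left. Their complement $D$ in $\HH$ is a simply connected domain.

A \emph{sheet} is a holomorphic right inverse $g:D\to\HH$ of $M$. It has a limit $g(v)$ at each $v\in\mathcal V$. We say that $g$ and a critical point $c$ are \emph{adjacent} if $g(M(c))=c$. If $M$ has local degree $d$ at $c$, then $d$ sheets are adjacent to $c$, one for each sector at $c$. Continuation around $v$ changes a sheet $g$ into a sheet $\sigma_vg$. We have $\sigma_vg=g$ if $g(v)$ is not critical, and $\sigma_v$ permutes cyclically the sheets adjacent to a critical point over $v$.

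\emph{The graph $\mathcal G$ whose vertices are the sheets and the critical points, with this adjacency, is a tree.} It is connected because $\HH\setminus M^{-1}(\mathcal V)$ is connected. To exclude cycles, fix $c$ and lift $\ell_{M(c)}\cap\HH$ from $c$. We get $d$ simple arcs, disjoint apart from $c$, which leave every compact subset of $\HH$. They separate the $d$ sectors from each other, and they meet no set $g(D)$ and no other critical point. A cycle through $c$ would join two sectors without crossing them.

A \emph{link} is a path between two distinct critical points whose interior is mapped by $M$ into $D$. Its interior lies in one set $g(D)$, and its ends are adjacent to $g$.

\begin{Lemma}\label{L:rigid}
Let $U\subseteq\HH$ be a domain which contains all the critical points of $M$. Assume that, for some system of cuts, any two of them are joined by a finite chain of links contained in $U$. Let $\tilde M$ be a Weyl function and let $\phi:U\to\HH$ be holomorphic, with $M=\tilde M\circ\phi$. If $\phi$ maps the critical points of $M$ bijectively onto those of $\tilde M$, and $\phi'\neq0$ at these points, then $\phi$ extends to a conformal automorphism of $\HH$.
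\end{Lemma}

\zProof The two functions have the same critical values, so we use the same cuts for both. Let $g$ be adjacent to $c$. In a small slit disc about $M(c)$, the function $\phi\circ g$ coincides with a sheet $g^*$ of $\tilde M$.

We show that $g^*$ does not depend on $c$. Let $c'\neq c$ be adjacent to $g$ too. Join $c$ to $c'$ by a chain of links in $U$ which visits no critical point twice. Suppose that two consecutive links lie in different sheets. Then their common end separates $c$ from $c'$ in the tree $\mathcal G$, which is impossible because both are adjacent to $g$. So all the links lie in one sheet, and this sheet is $g$ because $\mathcal G$ has no cycles. Continuation of $\phi\circ g$ along the chain shows that $c$ and $c'$ give the same $g^*$.

Thus $g\mapsto g^*$, $c\mapsto\phi(c)$ is a map of graphs $\mathcal G\to\tilde{\mathcal G}$. It is injective on the neighbours of a sheet, because $\phi$ is injective on the critical points. It maps the neighbours of $c$ bijectively onto those of $\phi(c)$, because $\phi'(c)\neq0$. A locally injective map from a connected graph to a tree is injective. Every edge of $\tilde{\mathcal G}$ is attained, so we have an isomorphism.

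It follows that $(\sigma_vg)^*=\sigma_vg^*$. If $g(v)$ is critical, this holds because $\phi$ is conformal at $g(v)$. Otherwise $g^*(v)$ is not critical either, and both sheets are fixed. Therefore the maps $g^*\circ M$, defined on the sets $g(D)$, fit together across the lifted cuts. They extend to the isolated points of $M^{-1}(\mathcal V)$ and give a holomorphic map $\HH\to\HH$. The maps $g\circ\tilde M$ give its inverse in the same way. This automorphism coincides with $\phi$ near a critical point, hence on $U$.\zdia

If $\phi$ comes from two equivalent strings, Lemma~\ref{L:phi} shows that the automorphism is $z\mapsto z+\alpha$. Then $\tilde Z=Z+\alpha$ and $\tilde M(z+\alpha)=M(z)$. The Borg--Marchenko theorem gives $\tilde q=q+\alpha$: \emph{the two strings differ by a shift.}

\begin{Theorem}\label{T:weak}
For every $L$ and $q$ there exists $\epsilon>0$ with the following property. Let
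\[
|N'(0)|+\int_0^\infty|N''(t)|\ZD t\leq\epsilon
\]
and let $(\tilde L,\tilde q,\tilde N)$ be any string equivalent to $(L,q,N)$. Then $\tilde L=L$, $\tilde q=q+\alpha$ and $\tilde Z=Z+\alpha$ for a real constant $\alpha$. If $N$ and $\tilde N$ are nonnegative, the two strings coincide.
\end{Theorem}

\zProof We first construct a family of paths which depends only on $L$ and $q$.

\emph{Step 1: the large critical points.} Let $\gamma_n$ be the image under $k\mapsto k^2$ of the polygonal line with vertices
\[
k_n\,,\quad k_n+1/L\,,\quad k_{n+1}+1/L\,,\quad k_{n+1}\,.
\]
We use item~2 of Lemma~\ref{L:Weyl}. Since $B_n'(0)=0$, the functions $B_n'(u)/u$ converge uniformly on $[0,1/L]$ to the positive function $B'(u)/u$. So, for large $n$, on the first side we have $\re M>\re v_n$, except at $c_n$, and $\im M=\im v_n+o(1)$. The third side behaves in the same way, with $v_{n+1}$. For the middle side we note that, if $0\leq y\leq\pi/L$,
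\[
\re B(1/L+iy)\geq\frac{1-e^{-2}}{2L}\,,\qquad0\leq\im B(1/L+iy)\leq\frac\pi L\,.
\]
Hence the interior of $M\circ\gamma_n$ avoids the horizontal half lines on the left of $v_n$ and $v_{n+1}$, and it stays in the strip $\im v_n-o(1)\leq\im M\leq\im v_{n+1}+o(1)$.

For large $n$ the point $c_n$ is simple, so that $M\circ\gamma_n$ has a second lift $\gamma_n'$ issued from $c_n$. Consider the square $|\re u|,|\im u|\leq j\pi/L$. The minimum of $|B|$ on its boundary tends to infinity with the integer $j$; on the horizontal sides this follows from $|\im B|=j\pi/L$. On the other hand, $M-v_n$ is bounded on $\gamma_n$ uniformly in $n$. So, for a fixed $j$ and all large $n$, the path $\gamma_n'$ stays in the image of this square under $u\mapsto(k_n+u)^2$.

We fix $n_0$ so that for $n\geq n_0$ these properties hold with errors less than $\pi/(4L)$, the paths $\gamma_n$, $\gamma_n'$ lie in $U_1$, and $\im v_n>\im v_m+\pi/(2L)$ for all $m<n$. We take horizontal cuts from $v_n$, $n\geq n_0$. From the remaining critical values we take parallel downward cuts, in a direction which makes them disjoint. Then $\gamma_n$ is a link, and $c_n$ is the only critical point over $v_n$, for every $n\geq n_0$.

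\emph{Step 2: the choice of $\epsilon$.} As $\mathcal G$ is connected, finitely many links join $c_1,\dots,c_{n_0}$ to each other. Next, consider each of the finitely many triples $(v,g,h)$ where $v=v_m$ with $m<n_0$, and $g\neq h$ are sheets with $g(v)$ and $h(v)$ critical. We choose a path $\gamma$ from $g(v)$ to $c_{n_0}$ which starts inside $g(D)$ and whose interior avoids $M^{-1}(\mathcal V)$. Let $\gamma'$ be the lift of $M\circ\gamma$ which starts from $h(v)$ inside $h(D)$.

These finitely many links and paths form a compact subset of $\HH$. So they are contained in $U=U_\delta\cap\HH$ for some $\delta\in(0,1)$. We put $\epsilon=\delta/4$.

\emph{Step 3: the map $\phi$.} By Lemma~\ref{L:kernel}, $\phi=\tilde Z\circ Z^{-1}$ is meromorphic in $U_\delta$, and $M=\tilde M\circ\phi$ off its poles. There are no poles, since the poles of $M$ would accumulate at them. Moreover $\phi(U)\subseteq\HH$, because $\tilde M^{-1}(\HH)=\HH$. We shall use two observations.

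(a) \emph{Let $c$, $c'$ be critical points over $v$. Suppose that $\phi'(c)=0$, or that $c\neq c'$ and $\phi(c)=\phi(c')$. Then there are sheets $g\neq h$, with $g(v)$ and $h(v)$ critical, such that $\phi\circ g=\phi\circ h$ near $v$.} Indeed, every $z\neq c$ close to $c$ has a partner $z'\neq z$, close to $c$ or to $c'$, with $\phi(z')=\phi(z)$. Then $M(z')=M(z)$. We fix $g$ adjacent to $c$ and let $z\in g(D)$. The partner belongs to one of finitely many other sheets. One of them occurs for uncountably many $z$, and the identity theorem applies.

(b) \emph{Let $\gamma$, $\gamma'$ be distinct lifts, contained in $U$, of a path whose interior avoids $\mathcal V$. Suppose that $\gamma$ ends at $c_n$, $n\geq n_0$, and that $\phi'(c_n)\neq0$. Then $\phi\circ\gamma$ and $\phi\circ\gamma'$ cannot coincide on an initial arc.} Otherwise they coincide throughout, by analytic continuation of the local inverses of $M$. Let $z$ be the end of $\gamma'$. Then $\phi(z)=\phi(c_n)$, which is critical for $\tilde M$. So $M'(z)=0$ and $M(z)=v_n$, whence $z=c_n$. But $\gamma$ and $\gamma'$ differ at every interior value of the parameter, and this contradicts the injectivity of $\phi$ near $c_n$.

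\emph{Step 4: conclusion.} Lemma~\ref{L:phi} gives $\phi'(c_n)\neq0$ for large $n$. If $n\geq n_0$ and $\phi'(c_{n+1})\neq0$, then (a) and (b), applied to $\gamma_n$ and $\gamma_n'$, exclude $\phi'(c_n)=0$. By descending induction, $\phi'(c_n)\neq0$ for every $n\geq n_0$.

Now we apply (a) and (b) to the paths of Step~2. We see that $\phi'\neq0$ at the remaining critical points, and that $\phi$ separates critical points with the same critical value. It obviously separates those with different values. So $\phi$ maps the critical points of $M$ injectively to critical points of $\tilde M$, and it preserves multiplicities. Since $\phi(c_n)=\tilde c_n$ for large $n$, counting shows that this map is onto.

Lemma~\ref{L:rigid} applies, and the strings differ by a shift. If the kernels are nonnegative then $Z(0^+)=\tilde Z(0^+)=0$, so that $\alpha=0$.\zdia

For the Maxwell kernel we can find where uniqueness stops. The first roots of $\sinh\zeta=\zeta$ are (see~\cite{HS})
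\[
\zeta_1\approx2.76868+7.49768\,i\,,\qquad\zeta_2\approx3.35221+13.89996\,i\,.
\]
We put
\[
a_n=\left(\xi_n^{-2}-\eta_n^{-2}\right)^{-1/2}.
\]
Then $a_1=2.979\ldots$, and $a_n>\xi_n\geq\xi_2>a_1$ for $n\geq2$.

\begin{Theorem}\label{T:Maxwell}
Let $q=0$ and $N(t)=e^{-at}$, $a>0$.
\begin{enumerate}
\item If $aL<a_1$, no other admissible string is equivalent to $(L,0,N)$.
\item If $aL>a_1$, infinitely many admissible strings are equivalent to it.
\item If $aL$ is none of the numbers $a_n$, the manifold of Theorem~\ref{T:manifold} has dimension $2\,\#\{n:a_n<aL\}$, which is asymptotic to $e^{aL}/(2\pi)$ as $aL\to\infty$. Its tangent space at $q=0$ is spanned by the real and imaginary parts of the functions $\cosh(\zeta_nx/L)$ with $a_n<aL$.
\end{enumerate}
\end{Theorem}

\zProof By scaling we may assume $L=1$. We have $Z=\lambda(\lambda+a)$, so that $\Omega=\{(\im z)^2>-a^2\re z\}$. For $k$ in the first quadrant,
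\begin{equation}\label{eq:parabola}
k^2\in\Omega\quad\Longleftrightarrow\quad(\re k)^{-2}-(\im k)^{-2}<4/a^2\,.
\end{equation}
Thus $c_n\in\Omega$ if $a<a_n$, and $c_n\notin\overline\Omega$ if $a>a_n$. Item~2 follows from~(\ref{eq:family}) with $\mathcal C=\{c_1\}$.

The dimension in item~3 is given by Theorem~\ref{T:manifold}, and $a_n=\log(4\pi n)+o(1)$ gives its growth. For $q=0$ we have $K(x,k^2)=2k^{-2}\sinh^2kx$. The term $1/(z-c_n)$ of $V=r/P$ contributes to the tangent vector $X(0,r)-V(0)$ the function
\[
K(x,c_n)+1/c_n=c_n^{-1}\cosh(\zeta_nx)\,.
\]
This proves item~3.

Let now $a<a_1$, so that $\nu=0$. An equivalent admissible string has index $0$ too, by~(\ref{eq:index}). So the conformal map $\phi:\Omega\cap\HH\to\tilde\Omega\cap\HH$ is a bijection of the critical points. By Lemma~\ref{L:rigid} it remains to find links in $\Omega\cap\HH$; the shift will be zero because $Z(0^+)=\tilde Z(0^+)=0$.

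With $E=e^{-2k}$ we have
\[
M(k^2)=k+\frac{2kE}{1-E}\,,\qquad\frac{\mathrm d}{\mathrm dk}M(k^2)=\frac{1-E^2-4kE}{(1-E)^2}\,.
\]
Let $E_n=e^{-\zeta_n}$, so that $|E_n|<0.07$ and $4k_nE_n=1-E_n^2$. On the ray $k=k_n+s$, $s>0$, put $\tau=e^{-2s}$. The numerator of the derivative equals
\[
(1-\tau)(1+E_n^2\tau)-4s\tau E_n\,.
\]
Since $2s\tau\leq1-\tau$, this is $(1-\tau)(1+\omega)$ with $|\omega|<0.15$. Hence the derivative has positive real part, and $\re M>\re v_n$ on the ray. Furthermore, for $s\geq0$,
\[
|M(k^2)-k|\leq\frac{\frac12|1-E_n^2|+|E_n|}{1-|E_n|}<0.7\,,
\]
while $\im k_{n+1}-\im k_n>3\pi/4$. So the images of the rays lie in disjoint horizontal strips. We take all the cuts horizontal, and then the images of the open rays meet no cut.

We join $k_n+s$ to $k_{n+1}+s$ by a segment, with $s$ large. On it $M(k^2)=k+o(1)$ as $s\to\infty$, so that its image meets no cut either. The two rays and the segment give a link from $c_n$ to $c_{n+1}$. It is contained in $\Omega$ for large $s$, because the condition~(\ref{eq:parabola}) is preserved when $\re k$ increases and it holds whenever $\re k>a/2$.\zdia

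\section{Appendix: the proofs of the results of Sect.~\ref{S:prel}}

\subparagraph*{The proof of Lemma~\ref{L:kernel}}
We have
\[
\lambda\hat N=1+\frac{N'(0)+\widehat{N''}}{\lambda}\,.
\]
The expansion in item~1 follows from the Riemann--Lebesgue lemma. Cauchy's estimates give $|\kappa'-1|<1/2$ in a right half plane, whence injectivity. The statement on the image follows from Rouch\'e's theorem.

In item~2 we have $|\lambda\hat N-1|\leq\epsilon/|\lambda|$ in $\Pi$. Since $|(1+u)^{-1/2}-1|\leq|u|$ for $|u|\leq1/2$, we get $|\kappa(\lambda)-\lambda|\leq\epsilon$ for $\re\lambda\geq2\epsilon$. If $\re k>4\epsilon$, the equation $\kappa(\lambda)=k$ has exactly one root in $|\lambda-k|<2\epsilon$, and this root is holomorphic in $k$.

In item~3 we write $N(t)=N(\infty)+\int_0^\infty(s-t)_+N''(s)\ZD s$. Then $F=1/Z$ is given by
\[
F(\lambda)=\frac{N(\infty)}{\lambda^2}+\int_0^\infty s^3h(s\lambda)N''(s)\ZD s\,,\qquad h(u)=\frac{u-1+e^{-u}}{u^3}\,.
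\]
The function $-u^3h'(u)=2+e^{-u}-3(1-e^{-u})/u$ is bounded in $\Pi$. Its real part at $u=iy$ is $2+\cos y-3y^{-1}\sin y$. This is nonnegative, because $y-3\sin y/(2+\cos y)$ has derivative $(1-\cos y)^2/(2+\cos y)^2$. So the real part is positive in $\Pi$, and $\re(-\lambda^3F'(\lambda))>0$ in $\Pi$.

As functions of $\mu=\lambda^{-2}$, both $h(\lambda)$ and $F(\lambda)$ therefore have a derivative with positive real part. The first quadrant corresponds to the lower half plane, which is convex. So $F$ is injective on it (this is the Noshiro--Warschawski argument), and $F$ is strictly monotone on $(0,\infty)$.

Moreover, $\im h$ increases with $\im\mu$. On the boundary of the first quadrant it equals $0$ or $(\cos y-1)/y^3\leq0$. So $\im h\leq0$ in the quadrant, and $\im F<0$ there by the open mapping theorem. By symmetry, $F$ is injective and has no zeros in $\Pi$. Finally, $N\geq0$ gives $F(0^+)=+\infty$.\zdia

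\subparagraph*{The proof of Lemma~\ref{L:Weyl}}
Let $\zeta=2Lk=\xi+i\eta$, $\xi\geq0$. For $q=0$ we have $4k^3G(k^2)=\sinh\zeta-\zeta$. A root in the open first quadrant satisfies $\sinh\xi\cos\eta=\xi$ and $\cosh\xi\sin\eta=\eta$. This means that, for an integer $n\geq0$,
\[
\eta=2n\pi+\vartheta\,,\qquad\vartheta=\arccos\frac{\xi}{\sinh\xi}\in\left(0,\frac\pi2\right),\qquad\cosh\xi\sin\vartheta-\vartheta=2n\pi\,.
\]
The left side of the last equation has derivative $\sinh\xi\sin\vartheta+(\xi\coth\xi-1)\vartheta'>0$, and it increases from $0$ to $\infty$. So there is exactly one root for each $n\geq1$, and $\xi_n$ increases.

For general $q$, formula~(\ref{eq:asym}) gives
\begin{equation}\label{eq:G}
4k^3G(k^2)=\sinh\zeta-\zeta+O\left(\frac{e^\xi}{1+\xi}\right)=\frac{e^\zeta}2-\zeta+o\left(e^\xi+|\zeta|\right)
\end{equation}
as $|k|\to\infty$. Along the large zeros we have $e^\zeta/(2\zeta)\to1$. So those in the first quadrant are asymptotic to points $\zeta_n^0=\log(4\pi n)+(2n+\frac12)\pi i$. At $\zeta=\zeta_n^0+s$, the function~(\ref{eq:G}) divided by $\zeta_n^0$ tends locally uniformly to $e^s-1$. By Hurwitz's theorem there is exactly one zero near each large $\zeta_n^0$, and it is simple.

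On the boundary of the square $|\xi|,|\eta|\leq(2n+1)\pi$ we have $|\sinh\zeta-\zeta|\geq C^{-1}(e^{|\xi|}+|\zeta|)$. By Rouch\'e's theorem, for large $n$, $G$ has in the corresponding region of the $z$-plane as many zeros as for $q=0$. So $n$ of them lie in $\HH$. This fixes the numbering in~(\ref{eq:kn}).

For item~2 we use~(\ref{eq:Green}), (\ref{eq:asym}) and~(\ref{eq:G}) at $k=k_n+u$:
\[
B_n'(u)=\frac{4k^3G(k^2)}{2\left(k\psi(0,k^2)\right)^2}\longrightarrow1-e^{-2Lu}=B'(u)\,.
\]
Now $B_n(0)=0$, $k_{n+1}-k_n\to i\pi/L$ and $B(i\pi/L)=i\pi/L$ give the assertions.

For item~3, consider the boundary of the square $|\re kL|,|\im kL|\leq(n+\frac14)\pi$. On it both $|\sinh kL|$ and $|\cosh kL|$ are comparable with $e^{L|\re k|}$. So~(\ref{eq:asym}) gives $|M(k^2)|\geq C^{-1}|k|$ on a sequence of closed curves which exhaust the plane.\zdia

\subparagraph*{The proof of Lemma~\ref{L:phi}}
By Lemma~\ref{L:kernel}, $\beta=\tilde\kappa\circ\kappa^{-1}$ is injective in a half plane $\re k>A$. There $\beta(k)=k+b+o(1)$ as $k\to\infty$, with $b$ real, and $M(k^2)=\tilde M(\beta(k)^2)$. So, for large $n$, we have $\beta(k_n)=\tilde k_j$ with $j=j(n)\to\infty$. The real and imaginary parts of~(\ref{eq:kn}) give
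\[
\frac{\log(4\pi n)}{2L}+b=\frac{\log(4\pi j)}{2\tilde L}+o(1)\,,\qquad\frac{2n+\frac12}{L}=\frac{2j+\frac12}{\tilde L}+o(1)\,.
\]
The second relation shows that $j/n\to\tilde L/L$. Then the first one forces $\tilde L=L$ and $b=0$, and the second one gives $j=n$ for large $n$.

It remains to extend $\beta$. For $|\re k|\leq A+2$, $|u|\leq1/L$ and large $|k|$, formula~(\ref{eq:asym}) gives
\[
k\left[\psi(0,k^2)\,\tilde\psi_x\!\left(0,(k+u)^2\right)-\psi_x(0,k^2)\,\tilde\psi\!\left(0,(k+u)^2\right)\right]=\sinh Lu+O(1/|k|)\,.
\]
The left side vanishes exactly when $M(k^2)=\tilde M((k+u)^2)$ in the Riemann sphere. By Rouch\'e's theorem it has exactly one zero $u(k)$ in $|u|<1/L$. This holds for $|k|$ larger than a number which depends only on $A$, $L$ and bounds for $q$, $\tilde q$. The function $u(k)$ is holomorphic and odd, and it is $O(1/|k|)$.

By uniqueness, $u(k)=\beta(k)-k$ for $A<\re k<A+2$ and large $|k|$. So $\beta(k)-k$ extends to an odd holomorphic function in the exterior of a disc, which tends to $0$ at infinity. The function $\phi(k^2)=\beta(k)^2$ has the required properties.\zdia

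\begin{thebibliography}{99}
\bibitem{AIW} S.A. Avdonin, S.A. Ivanov, J.M. Wang, Inverse problems for the heat equation with memory, arXiv:1612.02129.
\bibitem{B} C. Bennewitz, A proof of the local Borg--Marchenko theorem, \emph{Comm. Math. Phys.} 218 (2001), 131--132.
\bibitem{CNYY} J. Cheng, J. Nakagawa, M. Yamamoto, T. Yamazaki, Uniqueness in an inverse problem for a one-dimensional fractional diffusion equation, \emph{Inverse Problems} 25 (2009), 115002.
\bibitem{CHS} G. Covi, M.V. de Hoop, M. Salo, Propagation of singularities and inverse problems for the viscoacoustic wave equation, arXiv:2603.24497.
\bibitem{FR} S. Francaviglia, L. Ruffoni, Local deformations of branched projective structures: Schiffer variations and the Teichm\"uller map, arXiv:1911.05290.
\bibitem{GS} P.G. Grinevich, M.U. Schmidt, Period preserving nonisospectral flows and the moduli space of periodic solutions of soliton equations, \emph{Physica D} 87 (1995), 73--98.
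\bibitem{HS} A.P. Hillman, H.E. Salzer, Roots of $\sin z=z$, \emph{Philos. Mag.} (7) 34 (1943), 575.
\bibitem{MO} V.A. Marchenko, I.V. Ostrovskii, A characterization of the spectrum of Hill's operator, \emph{Math. USSR Sb.} 26 (1975), 493--554.
\bibitem{P15} L. Pandolfi, A linear algorithm for the identification of a relaxation kernel using two boundary measures, \emph{Inverse Problems} 31 (2015), 105003.
\bibitem{P} L. Pandolfi, Identification of a space varying coefficient of a linear viscoelastic string of Maxwell-Boltzman type, arXiv:1702.06770.
\bibitem{PT} J. P\"oschel, E. Trubowitz, \emph{Inverse Spectral Theory}, Academic Press, Boston, 1987.
\end{thebibliography}

\end{document}
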